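# Policy Gradient over Adaptive Controllers for Domain Randomized LQR without Small Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing global guarantees for policy gradient (PG) on the domain randomized linear quadratic regulator (LQR) require the randomized systems to be nearly identical. In practice the randomization is wide, and the policy is given memory so that it can adapt. We prove global convergence in this regime. Our policies map an observed trajectory to a feedback gain and are linear in their trainable weights. We train them by stochastic PG with exact per-system gradients, using a discount that is chosen separately for each sample and supplied to the policy as an input. For every compactly supported distribution of controllable systems, and from any initial weights, the average cost of a kernel policy on raw probing data converges almost surely to the optimum over all causal controllers. This includes distributions on which every linear controller has infinite cost. The proof rests on a regret bound for the truncated excess cost that holds for general features and adversarially chosen systems. With polynomial features of a sufficiently accurate model estimate, the same algorithm finds a controller that is near-optimal with high probability, in time polynomial in the dimension for fixed conditioning.

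## I. Introduction

Domain randomization (DR) trains one policy on many simulated systems in the hope that it will also work on the real one [4]. Its prominent successes combine wide parameter ranges, policies with memory, and a curriculum [5], [6]. The trained policies appear to identify the system they are controlling and adjust to it.

The convergence theory covers a different regime. Fujinami et al. [1] proved that PG solves a sample average of the DR-LQR problem when the systems lie within a distance of order $J^{-11/2}$ of each other, where $J$ is the optimal cost. They asked whether such a condition is fundamental, whether stochastic PG with a per-sample discount converges, and how training should be scheduled. Subsequent global guarantees keep a smallness condition [2], [3].

For linear policies some restriction is unavoidable, since even a scalar family can defeat all of them. Letting the policy identify the system removes this obstruction but leaves an optimization problem. The systems still share weights, and the DR cost can have spurious local minima even when the policy sees the system exactly and can represent every optimal gain. Section VI gives examples of both phenomena.

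We show that a simple curriculum solves this optimization problem. A sufficiently small LQR gradient is a global subgradient of the cost. If the gradient on a sampled system is too large, then some discounted version of that system has a gradient that is small but bounded away from zero. A step on that version makes definite progress, whatever the policy currently does on other systems.

### A. Related Work

**Domain Randomization.** Nguyen-Le and Matni [2] extend [1] to minibatch stochastic gradients, and Fujinami et al. [3] extend it to finite impulse response policies. Both assume small heterogeneity. Pasdar and Adib Yaghmaie [9] analyze policy iteration and obtain a global rate under a gradient dominance condition. Policies conditioned on observed dynamics are common in robotics [5], [7]. Chen et al. [8] bound the transfer error of history-dependent policies given a solution of the DR problem. Shakouri et al. [10] show that nonlinear dynamic feedback can stabilize every compact set of stabilizable systems, while static or linear dynamic feedback sometimes cannot. Our question is whether gradient steps find an adaptive controller.

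**Policy Gradient Methods.** We use the cost identities and gradient domination argument of Fazel et al. [11]. Positivity of the Hessian at the optimal gain is known [12], and Lemma III.1 is a quantitative, global counterpart. Bhandari and Russo [13] exclude suboptimal stationary points for classes closed under policy improvement, and for certain finite horizon classes with separate parameters at each time. Our classes need not have either property. Shakeri et al. [14] study a hidden star-convexity in the related problem of gain scheduling on a finite grid, over jointly stabilizing schedules. We need neither a finite grid nor stabilizing iterates.

**Curricula.** Discount annealing is analyzed in [15] and [1]. The idea of discounting each sample separately comes from Algorithm 2 of [1], which uses a different rule and is tested there numerically. Training at the edge of current competence [6], [16] and conditioning a policy on its discount [17] are established heuristics. The last step of our regret proof is the standard small-loss analysis of online gradient descent [18].

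### B. Contributions

All results concern policies that are linear in their weights and trained with exact per-system gradients.

- **Policy Gradient Convergence:** For any sequence of systems with bounded optimal costs and input matrices, we bound the cumulative truncated excess cost by the approximation error and norm of any comparator (Theorem III.1). No distance between systems enters, and no initial stabilizer is needed.
- **Optimal Adaptive Control:** For every compactly supported distribution of controllable systems, the cost of a kernel policy converges almost surely to the optimum over all causal controllers, uniformly on the support (Theorem IV.1). The policy has a fixed probing schedule but contains no estimator or Riccati solver.
- **Polynomial Complexity:** For stabilizable systems with fixed conditioning and a sufficiently accurate model estimate as input, polynomially many samples and operations give near-optimality with high probability (Theorem V.1). Every entry of $A$ and $B$ may be randomized.

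## II. Problem Formulation

A system is a matrix $\theta=[A\ \ B]$, with dynamics
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\qquad w_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I),$$
where $x_t\in\mathbb R^{d_x}$ and $u_t\in\mathbb R^{d_u}$. Given $Q\succeq I$, the cost of a causal policy $\pi$ is
$$J(\pi,\theta)\triangleq\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}\big(x_t^\top Qx_t+u_t^\top u_t\big).$$
We write $J(K,\theta)$ for the policy $u_t=Kx_t$. This cost is infinite unless $A+BK$ is Schur stable. For stabilizable $\theta$, let $K^\star(\theta)$ be the LQR gain, $P^\star(\theta)$ the Riccati solution, and $J^\star(\theta)=\operatorname{tr}P^\star(\theta)$. The *excess cost* is
$$\ell(K,\theta)\triangleq J(K,\theta)-J^\star(\theta).$$

Let $\Theta$ be a random system with support $\mathcal S$. The DR objective is $J_{DR}(\pi)\triangleq\mathbb E\,J(\pi,\Theta)$. No causal policy beats the LQR controller on any system, so
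$$J_{DR}(\pi)\ge\mathbb E\,J^\star(\Theta).\tag{1}$$

**Assumption II.1 (Bounded systems).** There are $\bar J,b\ge1$ such that $J^\star(\theta)\le\bar J$ and $\|B\|\le b$ for all $\theta\in\mathcal S$.

This constrains each system separately, and every compact set of stabilizable systems satisfies it. We fix
$$\tau\triangleq\frac1{6\bar J^2},\qquad L\triangleq36b^2\bar J^2,\qquad \ell_0\triangleq\frac{\tau^2}{16L}=\frac1{(144\,b\bar J^3)^2}.$$

For $s\in[0,1]$, the system $s\theta$ corresponds to the discount factor $s^2$. Applying $K^\star(\theta)$ to it shows that $P^\star(s\theta)\preceq P^\star(\theta)$. Hence $s\theta$ also satisfies the bounds of Assumption II.1.

The policy learns about the system through a *context* $c$, such as a recorded trajectory.

**Definition II.1 (Policy class).** The weights $W$ lie in a real Hilbert space, and the gain proposed for context $c$ and discount level $s$ is
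$$K_W(c,s)=\Phi(c,s)W.$$
Here $\Phi(c,s)$ is a linear map of norm at most one into the $d_u\times d_x$ matrices with the Frobenius norm. It is continuous in $s$, and $\Phi(c,0)=0$.

The dependence on $c$ may be nonlinear. Only $K_W(c,1)$ is deployed. In the algorithm below, the gradient is assigned infinite norm at a nonstabilizing gain.

> **Algorithm 1: PG with per-sample discounting**
>
> **Input:** any initial weights $W_1$ and a parameter $\eta\in(0,1]$. For $n=1,2,\dots$:
>
> 1. Receive $\theta_n\in\mathcal S$ and a context $c_n$. Write $G_n(s)=\nabla_KJ(K_{W_n}(c_n,s),s\theta_n)$.
> 2. If $\|G_n(1)\|_F\le\tau$, set $s_n=1$. Otherwise bisect $[0,1]$ to find $s_n$ with $\tau/2\le\|G_n(s_n)\|_F\le\tau$.
> 3. Set $W_{n+1}=W_n-\dfrac\eta L\,\Phi(c_n,s_n)^*G_n(s_n)$.

By the chain rule, step 3 is a gradient step in $W$ on the discounted cost of the sampled system.

## III. Policy Gradient Convergence

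We first study one system with $J^\star\le\bar J$ and $\|B\|\le b$, and omit it from the notation. For stabilizing $K$, let $F_K=A+BK$ and define
$$\Sigma_K=I+F_K\Sigma_KF_K^\top,\qquad P_K=Q+K^\top K+F_K^\top P_KF_K,$$
$$E_K=K+B^\top P_KF_K,\qquad M_K=I+B^\top P_KB.$$
Then $M_K\succeq I+B^\top B$, $\Sigma_K\succeq I$, and $\operatorname{tr}\Sigma_K\le J(K)=\operatorname{tr}P_K$. Since $F_K\Sigma_KF_K^\top\preceq\Sigma_K$, we also have $\|F_K\Sigma_K\|\le\|\Sigma_K\|$.

By [11], $\nabla J(K)=2E_K\Sigma_K$, and for stabilizing $K'=K+D$,
$$J(K')-J(K)=2\operatorname{tr}(D^\top E_K\Sigma_{K'})+\operatorname{tr}(D^\top M_KD\Sigma_{K'}).\tag{2}$$
Put $\Delta=K-K^\star$. Expanding (2) around $K^\star$, where $E_{K^\star}=0$, gives
$$\ell(K)=\operatorname{tr}(\Delta^\top M_{K^\star}\Delta\Sigma_K)\ge\|\Delta\|_F^2+\|B\Delta\|_F^2.\tag{3}$$
Taking $K'=K^\star$ in (2) and completing the square gives gradient domination:
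$$\ell(K)\le\bar J\|E_K\|_F^2\le\tfrac14\bar J\|\nabla J(K)\|_F^2.\tag{4}$$

Gradient domination can be lost when costs are added, because gradients can cancel. The subgradient inequality survives both addition and linear reparameterization. It holds wherever the gradient is small.

**Lemma III.1 (Small Gradients are Global Subgradients).** *Let $K$ be stabilizing, and suppose $G=\nabla J(K)$ satisfies $\|G\|_F\le\tau$. Then*
$$J(K')\ge J(K)+\langle G,K'-K\rangle\quad\text{for every gain }K',\tag{5}$$
*and $\|G\|_F^2\le L\,\ell(K)$.*

*Proof.* We may assume that $K'$ is stabilizing. Write $D=K'-K$, $\ell=\ell(K)$, $\ell'=\ell(K')$, and use the same convention for $\Sigma$ and $F$. By (4), $\sqrt\ell\le1/12$. By (3), both $\|D\|_F$ and $\|BD\|_F$ are at most $\sqrt\ell+\sqrt{\ell'}$.

If $\ell'\ge1/4$, then
$$\ell'-\ell=(\sqrt{\ell'}-\sqrt\ell)(\sqrt{\ell'}+\sqrt\ell)\ge\tfrac5{12}\|D\|_F\ge\langle G,D\rangle,$$
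because $\tau\le1/6$.

Suppose instead that $\ell'<1/4$. Then $\|BD\|\le1$ and $\|\Sigma\|,\|\Sigma'\|\le2\bar J$. We have
$$\Sigma'-\Sigma=F'(\Sigma'-\Sigma)F'^\top+N,\qquad N\triangleq F'\Sigma F'^\top-F\Sigma F^\top.$$
Expanding $F'=F+BD$ gives $\|N\|\le3\|\Sigma\|\|BD\|$. Monotonicity of the Lyapunov equation then yields
$$\|\Sigma'-\Sigma\|\le\|N\|\|\Sigma'\|\le12\bar J^2\|BD\|_F.$$
Using (2) and $\|E_K\|_F\le\tau/2$,
$$\begin{aligned}J(K')-J(K)-\langle G,D\rangle&=\operatorname{tr}(D^\top M_KD\Sigma')+2\operatorname{tr}\big(D^\top E_K(\Sigma'-\Sigma)\big)\\&\ge\|D\|_F^2+\|BD\|_F^2-12\bar J^2\tau\|D\|_F\|BD\|_F\\&=(\|D\|_F-\|BD\|_F)^2.\end{aligned}$$
This proves (5).

For the last claim, write $E_K=M_{K^\star}\Delta+B^\top XF$, where $X=P_K-P^\star\succeq0$ has trace $\ell$. Since $\|M_{K^\star}\|\le2b^2\bar J$, equation (3) gives $\|M_{K^\star}\Delta\Sigma\|_F\le2b\bar J\sqrt\ell$. Also $\|B^\top XF\Sigma\|_F\le2b\bar J\ell\le b\bar J\sqrt\ell$. Hence $\|G\|_F\le6b\bar J\sqrt\ell$. ∎

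The next lemma shows that Algorithm 1 always finds a discount at which Lemma III.1 applies.

**Lemma III.2 (A Usable Discount Exists).** *The function $g(K,\theta)\triangleq\min\{\|\nabla_KJ(K,\theta)\|_F,2\tau\}$ is continuous on $\{(K,\theta):J^\star(\theta)\le\bar J\}$. Under Assumption II.1, the bisection in Algorithm 1 terminates.*

*Proof.* Continuity is clear at stabilizing pairs. Suppose $(K_j,\theta_j)\to(K,\theta)$ with $g(K_j,\theta_j)<2\tau$. By (4), the covariances have trace at most $2\bar J$. Any limit point $\Sigma\succeq0$ satisfies $\Sigma=I+F_K\Sigma F_K^\top$, so $K$ stabilizes $\theta$. Thus $g=2\tau$ near every nonstabilizing pair.

At $s=0$ the system and gain are zero, so $G_n(0)=0$. Bisection maintains one endpoint with $g<\tau/2$ and another with $g>\tau$. By uniform continuity in $s$, such endpoints cannot be arbitrarily close. ∎

We measure the deployed gain by its truncated excess cost
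$$\bar\ell(W;\theta,c)\triangleq\min\{\ell(K_W(c,1),\theta),\,\ell_0\}.$$
For a comparator $W$, define
$$\psi_s(W;\theta,c)\triangleq\min\big\{\ell(K_W(c,s),s\theta),\ \tau\|K_W(c,s)-K^\star(s\theta)\|_F\big\},$$
$$\Psi(W;\theta,c)\triangleq\max\Big\{\psi_1,\ \sup_{s\in[0,1]}\psi_s-\ell_0\Big\}.$$
The approximation error $\Psi$ is always finite. If the comparator is $\ell_0$-optimal at every discount, then $\Psi$ is at most its undiscounted excess cost.

**Theorem III.1 (Regret without a Heterogeneity Condition).** *Suppose Assumption II.1 holds and the policy class is as in Definition II.1. For every sequence $(\theta_n,c_n)$, including one chosen in response to the iterates, every $W$, and every $N$, Algorithm 1 satisfies*
$$\Big(1-\frac\eta2\Big)\sum_{n=1}^N\bar\ell(W_n;\theta_n,c_n)\le\sum_{n=1}^N\Psi(W;\theta_n,c_n)+\frac{L\|W_1-W\|^2}{2\eta}.\tag{6}$$

*Proof.* At round $n$, put $K=K_{W_n}(c_n,s_n)$, $K'=K_W(c_n,s_n)$, $G=G_n(s_n)$, and $e_n=\ell(K,s_n\theta_n)$. Applying (5) at $K'$ gives
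$$\langle G,K-K'\rangle\ge e_n-\ell(K',s_n\theta_n).$$
Applying it at $K^\star(s_n\theta_n)$ and using $\|G\|_F\le\tau$ gives
$$\langle G,K-K'\rangle\ge e_n-\tau\|K'-K^\star(s_n\theta_n)\|_F.$$
Thus $\langle G,K-K'\rangle\ge e_n-\psi_{s_n}$. Expanding the update and using $\|G\|_F^2\le Le_n$,
$$\|W_{n+1}-W\|^2\le\|W_n-W\|^2-\frac{2\eta}L\Big[\Big(1-\frac\eta2\Big)e_n-\psi_{s_n}\Big].\tag{7}$$

We claim that the bracket is at least $(1-\eta/2)\bar\ell(W_n;\theta_n,c_n)-\Psi(W;\theta_n,c_n)$. If $s_n=1$, this follows from $e_n\ge\bar\ell$ and $\psi_1\le\Psi$. If $s_n<1$, then $e_n\ge\tau^2/(4L)=4\ell_0$, so
$$\Big(1-\frac\eta2\Big)e_n-\psi_{s_n}\ge\Big(1-\frac\eta2\Big)\ell_0-(\psi_{s_n}-\ell_0),$$
which again implies the claim. Summing (7) proves (6). ∎

If the context is uninformative, differences between systems contribute to $\Psi$. Differences that the policy can detect and respond to affect the bound only through the norm of the comparator. The argument also maintains no invariant across systems. An update may destabilize a system seen earlier without affecting the guarantee.

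## IV. Stabilization and Adaptation

We now construct a policy class with $\Psi=0$ for an arbitrary compact set of controllable systems. It runs on a single noisy trajectory, without resets or knowledge of $\theta$.

Let $H=(d_u+1)(d_x+1)-1$. Define a probe $v_0,\dots,v_{H-1}$ by placing the $j$th coordinate vector at time $j(d_x+1)-1$, for $j=1,\dots,d_u$, and zero elsewhere. Let $c(\theta)=(x_1,\dots,x_H)$ be the noise-free response to this probe from $x_0=0$.

The weights $W$ are $d_u\times d_x$ matrices of functions of $y=(c,s)$. Each entry belongs to the reproducing kernel Hilbert space of the Laplace kernel $e^{-\|y-y'\|}$, and $\|W\|^2$ is the sum of their squared norms. Set
$$K_W(c,s)=s\,W(c,s).\tag{8}$$
The reproducing property gives
$$\|W(y)\|_F\le\|W\|,\qquad\|W(y)-W(y')\|_F^2\le2\|W\|^2\|y-y'\|,\tag{9}$$
so Definition II.1 holds. Each gradient step adds one radial basis function to the policy.

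The deployed controller uses doubling epochs, as is standard in adaptive control.

> **Controller $\pi_W$.** In epoch $k=1,2,\dots$, starting at time $t_k$:
>
> 1. Set $r_k=k^2(1+\|x_{t_k}\|)$ and apply the inputs $r_kv_0,\dots,r_kv_{H-1}$.
> 2. Record $\hat c_k=(x_{t_k+1},\dots,x_{t_k+H})/r_k$.
> 3. Apply $u_t=K_W(\hat c_k,1)x_t$ for $2^k$ steps. End the epoch early if $\|x_t\|>kr_k$.

**Lemma IV.1 (Cost of the Adaptive Controller).** *If $K=K_W(c(\theta),1)$ stabilizes $\theta$, then $J(\pi_W,\theta)=J(K,\theta)$.*

The proof is in the appendix. In particular, when $c_n=c(\theta_n)$, the undiscounted steps of Algorithm 1 use the exact gradient of $W\mapsto J(\pi_W,\theta_n)$.

**Lemma IV.2 (Realizability).** *If $\mathcal S$ is compact and its systems are controllable, there is $W^\star$ such that $K_{W^\star}(c(\theta),s)=K^\star(s\theta)$ for all $\theta\in\mathcal S$ and $s\in[0,1]$.*

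*Proof.* The block Hankel matrix of the probe with depth $d_x+1$ is a permutation matrix, so the probe is persistently exciting of order $d_x+1$. For such an input and a controllable system, [19, Corollary 2] states that
$$Z(c)=\begin{bmatrix}x_0&\cdots&x_{H-1}\\v_0&\cdots&v_{H-1}\end{bmatrix}$$
has full row rank. Therefore $\vartheta(c)=[x_1\ \cdots\ x_H]Z^\top(ZZ^\top)^{-1}$ is analytic near $c(\mathcal S)$, and $\vartheta(c(\theta))=\theta$.

The map $K^\star$ is analytic on the open set of stabilizable systems. This follows from the implicit function theorem, since the derivative of the Riccati equation is an invertible Lyapunov operator. Thus $K^\star(s\vartheta(c))$ is analytic near the compact set $c(\mathcal S)\times[0,1]$. It vanishes at $s=0$, so its quotient by $s$ is analytic there too.

Multiply this quotient by a smooth, compactly supported cutoff equal to one on $c(\mathcal S)\times[0,1]$, and call the result $W^\star$. The Hilbert space of the Laplace kernel on $\mathbb R^q$ is the Sobolev space of order $(q+1)/2$ [20, Chapter 10]. It contains every smooth compactly supported function, so $\|W^\star\|<\infty$. ∎

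The estimator $\vartheta$ and the Riccati map appear only in this proof. Gradient descent has to learn their composition.

**Theorem IV.1 (Convergence to the Optimal Causal Cost).** *Let $\Theta$ have compact support $\mathcal S$ consisting of controllable systems, and choose $\bar J,b$ as in Assumption II.1. Run Algorithm 1 on the class (8), from any $W_1$, with $\eta=1$ and $c_n=c(\theta_n)$.*

1. *For every sequence in $\mathcal S$ and every $\varepsilon\in(0,\ell_0]$, the number of rounds with $J(\pi_{W_n},\theta_n)>J^\star(\theta_n)+\varepsilon$ is at most $L\|W_1-W^\star\|^2/\varepsilon$.*
2. *If the $\theta_n$ are independent copies of $\Theta$, then almost surely*
$$\sup_{\theta\in\mathcal S}\big[J(\pi_{W_n},\theta)-J^\star(\theta)\big]\to0,\qquad J_{DR}(\pi_{W_n})\to\inf_{\pi\text{ causal}}J_{DR}(\pi).$$
3. *Part 2 remains true if step 2 of Algorithm 1 is replaced by blind sampling: independently take $s_n=1$ with probability $1/2$, otherwise take $s_n$ uniform on $[0,1]$, and skip the update if $\|G_n(s_n)\|_F>\tau$.*

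*Proof.* By Lemma IV.2, $\Psi(W^\star;\theta,c(\theta))=0$ on $\mathcal S$. Theorem III.1 gives
$$\sum_{n=1}^\infty\bar\ell(W_n;\theta_n,c_n)\le L\|W_1-W^\star\|^2.\tag{10}$$
By Lemma IV.1, each round counted in part 1 contributes at least $\varepsilon$ to this sum.

For part 2, put $\mathcal L(W)=\mathbb E\,\bar\ell(W;\Theta,c(\Theta))$. Since $\theta_n$ is independent of $W_n$, (10) gives $\sum_n\mathbb E\,\mathcal L(W_n)<\infty$. Hence $\mathcal L(W_n)\to0$ almost surely.

By (7), $\|W_n-W^\star\|$ is nonincreasing. By (9), the functions
$$\Delta_n(\theta)=K_{W_n}(c(\theta),1)-K^\star(\theta)=(W_n-W^\star)(c(\theta),1)$$
are therefore equicontinuous on $\mathcal S$. Suppose they do not tend to zero uniformly. By compactness, a subsequence is bounded away from zero on a fixed neighborhood of some point of $\mathcal S$. This neighborhood has positive probability, so (3) contradicts $\mathcal L(W_n)\to0$.

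Thus $\Delta_n\to0$ uniformly. The excess cost is continuous near the compact graph of $K^\star$ over $\mathcal S$, so it also tends to zero uniformly. Lemma IV.1 and (1) finish part 2.

For part 3, set $e_n=0$ on skipped rounds. Inequality (7) still holds with $W=W^\star$. The iterates are therefore bounded, and $\sum_ne_n\le L\|W_1-W^\star\|^2$. Condition on $W_n$ and $\theta_n$.

If $\|G_n(1)\|_F\le\tau$, the conditional mean of $e_n$ is at least $\bar\ell(W_n;\theta_n,c_n)/2$. Otherwise, $s\mapsto g(K_{W_n}(c_n,s),s\theta_n)$ passes from zero to a value above $\tau$. By Lemma III.2, compactness, and (9), these functions share a deterministic modulus of continuity. Each therefore lies in $[\tau/2,\tau]$ on an interval of some fixed length $\lambda>0$. On that interval $e_n\ge4\ell_0$, so its conditional mean is at least $2\lambda\ell_0$.

In both cases the conditional mean dominates a fixed multiple of $\bar\ell(W_n;\theta_n,c_n)$. Hence $\sum_n\mathbb E\,\mathcal L(W_n)<\infty$, and the proof of part 2 applies. ∎

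Part 3 uses no training schedule. The stepsize is constant, the discount is randomized along with the system, and large gradients are discarded.

## V. Sampling

The norm in Theorem IV.1 is finite but may grow rapidly with the dimension. We now give a polynomial guarantee for a different class, allowing noisy contexts and uncontrollable systems.

Let the pairs $(\theta_n,c_n)$ be i.i.d., let $(\theta,c)$ be a fresh copy, and choose $\widetilde W$ uniformly from $W_1,\dots,W_N$. Taking expectations in (6) gives
$$\mathbb E\,\bar\ell(\widetilde W;\theta,c)\le(1+\eta)\inf_W\Big[\mathbb E\,\Psi(W;\theta,c)+\frac{L\|W_1-W\|^2}{2\eta N}\Big].\tag{11}$$

Suppose $\|\theta\|\le a$ and $\|P^\star(\theta)\|\le p$ on $\mathcal S$, where $a,p\ge1$. The context is any estimate $\hat\theta$ with $\|\hat\theta\|\le a$. For example, a two-step experiment with $u_0=0$ and $u_1\sim\mathcal N(0,I)$ has $\mathbb E\,x_2[x_1^\top\ u_1^\top]=\theta$. Averaging polynomially many such experiments, and rescaling if the norm exceeds $a$, gives any inverse-polynomial expected error.

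Define four square matrices of size $d_x+d_u$:
$$Z_1=\begin{bmatrix}s\hat\theta\\0\end{bmatrix},\qquad Z_2=Z_1^\top,\qquad Z_3=\operatorname{diag}(Q^{-1},I),\qquad Z_4=\operatorname{diag}(I,0).$$
For a finite word $\omega$ in $\{1,2,3,4\}$, let $[Z_\omega]_{ux}$ be the lower-left block of the corresponding product. We use every word as a feature:
$$K_W(\hat\theta,s)=\sum_\omega W_\omega\phi_\omega,\qquad\phi_\omega=\frac{[Z_\omega]_{ux}}{\sqrt{2d_x}\,(4a)^{|\omega|}},\tag{12}$$
where the scalar weights are square summable.

There are $4^j$ words of length $j$, so $\sum_\omega\|\phi_\omega\|_F^2\le\frac12\sum_{j\ge0}4^{-j}<1$. Similarly, $\sum_\omega\|\partial_s\phi_\omega\|_F^2\le\frac12\sum_{j\ge0}j^24^{-j}<1$. At $s=0$, all products are block diagonal. Thus Definition II.1 holds, and $\Phi$ is 1-Lipschitz in $s$.

**Lemma V.1 (Approximation of the LQR Gain).** *For every integer $k\ge1$, there is $W$ with $\|W\|\le\sqrt{2d_x}\,(320a^3)^k$ such that, for all $\theta\in\mathcal S$, $\|\hat\theta\|\le a$, and $s\in[0,1]$,*
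$$\|K_W(\hat\theta,s)-K^\star(s\theta)\|_F\le\sqrt{d_x}\Big(k^2\|\hat\theta-\theta\|+4ap^3e^{-k/(4p^3(1+a)^2)}\Big).$$

The proof is in the appendix.

**Theorem V.1 (Polynomial Complexity for Fixed Conditioning).** *For $a,p\ge1$, there is $C=C(a,p)$ with the following property. Let $\varepsilon,\delta\in(0,1)$. Suppose $\|\theta\|\le a$ and $\|P^\star(\theta)\|\le p$ on $\mathcal S$, and the i.i.d. training pairs satisfy*
$$\|\hat\theta\|\le a,\qquad\mathbb E\|\hat\theta-\theta\|\le\Big(\frac{\varepsilon\delta}{2d_x}\Big)^C.$$
*Run Algorithm 1 on the class (12), with $\bar J=pd_x$, $b=a$, $\eta=1$, and $W_1=0$, for $N=\lceil(2d_x/(\varepsilon\delta))^C\rceil$ rounds. With probability at least $1-\delta$ over training, the choice of $\widetilde W$, and a fresh pair $(\theta,\hat\theta)$,*
$$J\big(K_{\widetilde W}(\hat\theta,1),\theta\big)\le J^\star(\theta)+\varepsilon.$$
*For fixed $a,p$, the number of arithmetic operations is polynomial in $d_x,d_u,1/\varepsilon,1/\delta$.*

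*Proof.* Put $\xi=2d_x/(\varepsilon\delta)>2$. By Markov's inequality, it suffices to make the right side of (11) at most $\delta\min\{\varepsilon,\ell_0\}$. This target is at least $\xi^{-C_1}$ for some $C_1(a,p)$.

The expression in Lemma V.1 bounds $\Psi$, since $\tau\le1$. Choose $k=\lceil C_2\log\xi\rceil$, with $C_2(a,p)$ large enough that the exponential term contributes at most one third of the target. The comparator norm is then at most $\xi^{C_3}$ for some $C_3(a,p)$. For sufficiently large $C$, the estimation error and the term proportional to $1/N$ each contribute at most another third.

The infinite weight vector need not be stored. It is a sum of at most $N$ terms of the form $\Phi^*G$, so evaluating the policy requires only the kernels $\Phi(\hat\theta,s)\Phi(\hat\theta',s')^*$. Up to the factor $1/(2d_x)$, their entries are entries of
$$\sum_\omega(4a)^{-2|\omega|}Z_\omega\otimes Z'_\omega=\Big(I-\frac1{16a^2}\sum_{j=1}^4Z_j\otimes Z'_j\Big)^{-1}.$$
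Stability tests and gradients require only finite-dimensional linear algebra. Finally, $\|W_n\|\le N$, so each bisection takes logarithmically many steps by Lemma A.1. ∎

## VI. Examples

**No Linear Controller Suffices.** Let $x_{t+1}=\alpha x_t+u_t+w_t$, with $\alpha$ uniform on $[-3,3]$. Consider any linear policy $u_t=\sum_{j\le t}K_{t,j}x_j$, allowing time variation and unlimited memory. The coefficient of $w_0$ in $x_{t+1}$ is a monic polynomial $q_t(\alpha)$ of degree $t$.

Pólya's theorem [22] says that a monic polynomial has modulus at most $2$ on a real set of length at most $4$. Rescaling shows that $|q_t(\alpha)|>(5/4)^t$ with probability at least $1/6$, for each $t\ge1$. With probability at least $1/6$, this happens for infinitely many $t$. Thus $J_{DR}=\infty$ for every linear policy. Theorem IV.1 nevertheless gives convergence to $\mathbb E\,J^\star(\Theta)$.

**Identification Does Not Remove Spurious Minima.** Take two equally likely planar systems with $Q=B=I$, $A_1=20e_1e_2^\top$, and $A_2=10I$. Their optimal gains are $-10e_1e_2^\top$ and $-10\kappa I$, where $\kappa\in(0.99,1)$. Let the context reveal the system, and use the gains
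$$K^{(1)}=\begin{bmatrix}0&z_1\\z_2&0\end{bmatrix},\qquad K^{(2)}=\kappa(z_1+z_2)I.$$
The weights $z=(-10,0)$ are optimal for both systems. Joint stability is equivalent to
$$|(20+z_1)z_2|<1,\qquad|10+\kappa(z_1+z_2)|<1.$$
This bounded open set misses the line $20+z_1=z_2$. It contains $(-10,0)$ and $(-20,10)$, which lie on opposite sides of that line. The cost diverges at the boundary, so the component containing $(-20,10)$ has a suboptimal local minimum.

For each system, $K^\star(s\theta)$ is a scalar multiple of $K^\star(\theta)$. Multiplying the displayed gains by those scalars and rescaling the weights gives a class satisfying Definition II.1, with a comparator for which $\Psi=0$. Even when started at the spurious minimum, Algorithm 1 has only finitely many $\varepsilon$-suboptimal rounds for each $\varepsilon>0$.

**Inverted Pendulum.** The linearized pendulum of [1] is controllable for every positive mass and length. Theorem IV.1 applies to every distribution of these parameters with compact support in $(0,\infty)^2$, using a probe of length five.

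## VII. Discussion

- **Dependence on the policy class:** The results do not find the best static gain under large heterogeneity. Some condition on the comparator should be expected, since Definition II.1 includes static output feedback, for which stabilization is NP-hard [21].
- **Transient performance:** Theorem IV.1 concerns average cost, which does not charge for the probing transient. It gives neither a safety guarantee nor a solution of the finite horizon dual control problem.
- **Implementation:** We have not analyzed gradients estimated from rollouts, trained hidden features, or the spectral radius discount rule of [1]. The threshold $\tau$ is conservative, and the exponent in Theorem V.1 depends on the conditioning.

## VIII. Conclusion

Small heterogeneity is unnecessary for global convergence in DR-LQR when the controller can adapt and each sample receives its own discount. For policies linear in their weights, this discount turns LQR gradients into valid subgradients and yields a regret bound from any initialization. On every compact family of controllable systems, a kernel policy trained in this way approaches the best average cost attainable by any causal controller.

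## Appendix

### A. Helper Lemma

**Lemma A.1 (Length of the Bisection).** *Suppose Assumption II.1 holds, $\|\theta_n\|\le a$ with $a\ge1$, and $s\mapsto K_{W_n}(c_n,s)$ is $\Lambda$-Lipschitz. Then bisection takes $O(\log(2a\bar J(1+\Lambda)))$ steps.*

*Proof.* At the endpoint with gradient norm below $\tau/2$, (4) gives $\operatorname{tr}\Sigma\le2\bar J$ and $\|K\|_F^2\le2\bar J$. If the closed loop changes by at most $1/(12\bar J)$, then
$$F'\Sigma F'^\top\preceq\Sigma-I+3\|F'-F\|\|\Sigma\|I\preceq\Sigma-\tfrac12I.$$
Thus $F'$ is stable and $\Sigma'\preceq2\Sigma$. This holds on an interval in $s$ whose radius is inverse polynomial in $a,\bar J,1+\Lambda$.

On that interval, the solution operators of both Lyapunov equations have norm at most $\operatorname{tr}\Sigma'\le4\bar J$. Also $\|Q\|,d_x\le\bar J$. Subtracting the equations at two values of $s$ shows that $\Sigma$, $P$, and the gradient have polynomially bounded Lipschitz constants. The other endpoint, whose gradient norm exceeds $\tau$, must therefore remain an inverse-polynomial distance away. ∎

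### B. Proof of Lemma IV.1

Constants $C$ may depend on $\theta,W,Q$ and the dimensions. Put $y_k=1+\|x_{t_k}\|$, and let $m_k$ be the largest norm among the $H+2^k$ disturbances beginning at time $t_k$. Since $t_k$ is a bounded stopping time, these disturbances are i.i.d. Gaussian. Hence
$$\Pr(m_k>k)\le C2^ke^{-k^2/4},\qquad\mathbb E\,m_k^4\le C2^k.\tag{13}$$

*Arbitrary epochs.* The gains are bounded by (9). The early termination rule therefore bounds every state and input in epoch $k$, including its terminal state, by $C(k^3y_k+m_k)$. By induction, all states and inputs through epoch $k$ are bounded by $(Ck)^{3k}(1+\max_{j\le k}m_j)$. If $Y_k$ is $y_{k+1}^2$ plus the total cost of the first $k$ epochs, then
$$\mathbb E\,Y_k^2\le(Ck)^{Ck}.\tag{14}$$

*Epochs with small noise.* Fix a small $\beta>0$. If $m_k\le k$, linearity of the dynamics gives
$$\|\hat c_k-c(\theta)\|\le C(y_k+k)/r_k\le C/k.$$
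For $k\ge k_0(\beta)$, the gain used in the epoch is then within $\beta$ of $K$. For small $\beta$, all such closed loops contract in the norm defined by $P_K$, at a common rate $\rho<1$. Consequently, $j$ steps after the probe,
$$\|x\|\le C\rho^jr_k+Ck.$$
After increasing $k_0$, this is less than $kr_k$. The epoch therefore runs for its full length, and $y_{k+1}\le y_k+Ck$.

Let $\bar k$ be the maximum of $k_0$ and all $k$ with $m_k>k$. It is almost surely finite by (13). For every $q\ge0$, Cauchy–Schwarz, (13), and (14) give
$$\mathbb E[\bar k^qY_{\bar k}]\le\sum_kk^q(\mathbb E\,Y_k^2)^{1/2}\Pr(\bar k=k)^{1/2}<\infty.$$
For $k>\bar k$, we have $r_k\le Ck^4\sqrt{Y_{\bar k}}$. An epoch that starts by time $T$ has index at most $\bar k+1+\log_2T$. Thus the first $\bar k$ epochs and all subsequent probes before time $T$ have total expected cost bounded by a polynomial in $\log T$. The same holds for $\mathbb E\|x_T\|^2$. At all other times, $\|u_t-Kx_t\|\le\beta\|x_t\|$.

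*Average cost.* Let $q_t=x_t^\top Qx_t+u_t^\top u_t$ and
$$d_t=q_t+(Ax_t+Bu_t)^\top P_K(Ax_t+Bu_t)-x_t^\top P_Kx_t.$$
This quadratic form vanishes when $u_t=Kx_t$, so $|d_t|\le C\|u_t-Kx_t\|\sqrt{q_t}$. Telescoping gives
$$\mathbb E\sum_{t<T}q_t=TJ(K,\theta)-\mathbb E\,x_T^\top P_Kx_T+\mathbb E\sum_{t<T}d_t.$$
The preceding estimates imply
$$\Big|\mathbb E\sum_{t<T}q_t-TJ(K,\theta)\Big|\le C\beta\,\mathbb E\sum_{t<T}q_t+o(T),$$
with $C$ independent of $\beta$. Divide by $T$, let $T\to\infty$, and then let $\beta\to0$. ∎

### C. Proof of Lemma V.1

We express the LQR gain through a least-norm problem and expand its inverse operator in a Neumann series.

For a system $\theta'=[A\ \ B]$ of norm at most $a$, define an operator on square-summable trajectories $\zeta=(x_t,u_t)_{t\ge0}$ by
$$(\mathcal D\zeta)_0=x_0,\qquad(\mathcal D\zeta)_{t+1}=x_{t+1}-Ax_t-Bu_t.$$
Let $\mathcal C$ act as $\operatorname{diag}(Q,I)$ at each time, and put $\mathcal T=\mathcal D\mathcal C^{-1}\mathcal D^*$. Then $0\preceq\mathcal T\preceq\nu I$, where $\nu=(1+a)^2$.

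*Invertibility.* Suppose $\theta'=s\theta$ with $\theta\in\mathcal S$. Its optimal closed loop $F$ satisfies
$$F^\top P^\star F\preceq(1-1/p)P^\star,\qquad Q+K^{\star\top}K^\star\preceq P^\star.$$
For any square-summable $d$, the feedback $K^\star$ produces a trajectory with $\mathcal D\zeta=d$. Young's convolution inequality gives
$$\|\mathcal C^{1/2}\zeta\|\le\sqrt p\sum_{t\ge0}(1-1/p)^{t/2}\|d\|\le2p^{3/2}\|d\|.$$
Therefore $\|d\|^2=\langle d,\mathcal D\zeta\rangle\le2p^{3/2}\langle d,\mathcal Td\rangle^{1/2}\|d\|$, so $\mathcal T\succeq I/(4p^3)$.

The minimum-cost solution of $\mathcal D\zeta=(x_0,0,\dots)$ is $\mathcal C^{-1}\mathcal D^*\mathcal T^{-1}(x_0,0,\dots)$. Reading off its first input gives
$$K^\star(\theta')=-B^\top[\mathcal T^{-1}]_{1,0}.$$

*Approximation.* For every $\|\theta'\|\le a$, define
$$K^{[k]}(\theta')=-\frac1\nu B^\top\sum_{j<k}\big[(I-\mathcal T/\nu)^j\big]_{1,0}.$$
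At $\theta'=s\theta$, its operator norm distance from $K^\star(\theta')$ is at most $4ap^3e^{-k/(4p^3\nu)}$.

On the ball of radius $a$, the map $\theta'\mapsto\mathcal T$ is $2(1+a)$-Lipschitz and $\|I-\mathcal T/\nu\|\le1$. Thus $K^{[k]}$ has Lipschitz constant at most
$$\frac k\nu+\frac{a(1+a)k^2}{\nu^2}\le k^2.$$
Evaluating at $s\hat\theta$ and passing to the Frobenius norm proves the error bound.

*Weights.* The operator $\mathcal T$ is block tridiagonal, with
$$\mathcal T_{0,0}=Q^{-1},\qquad\mathcal T_{t,t}=Q^{-1}+AQ^{-1}A^\top+BB^\top\ \ (t\ge1),\qquad\mathcal T_{t+1,t}=-AQ^{-1}.$$
Embed these blocks in the upper-left corner of matrices of size $d_x+d_u$. At $\theta'=s\hat\theta$, each block row of $I-\mathcal T/\nu$ involves at most the five words
$$Z_4,\qquad Z_4Z_3,\qquad Z_1Z_3Z_2,\qquad Z_1Z_4Z_3,\qquad Z_4Z_3Z_2,$$
each with coefficient of magnitude at most one. Multiplication by $B^\top$ is obtained by multiplying by $Z_2$ and taking the lower-left block.

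Hence $K^{[k]}(s\hat\theta)$ is a combination of words of length at most $3k$. Its coefficients do not depend on $s$ or $\hat\theta$, and their absolute values sum to at most $5^k$. Under the normalization (12), this gives
$$\|W\|\le\sqrt{2d_x}\,5^k(4a)^{3k}=\sqrt{2d_x}\,(320a^3)^k.\qquad∎$$
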